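# Parameter-Dependent Robust Invariant Sets of Fixed Complexity for LPV Systems: Bounding the Wrapping Effect Uniformly in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a recursion that encloses the reachable sets of any linear time-varying system with $n$ states and zonotopic disturbances in parallelotopes. Each parallelotope is computed from the previous one, and the overestimation never exceeds the factor $9^{n-1}$. For full-dimensional disturbance sets, the factor $1+\delta$ is achieved by zonotopes whose number of generators depends only on $n$ and $\delta$. Consequently, for a *linear parameter-varying* (LPV) system with such disturbances and a given linear gain-scheduled controller, every symmetric convex *robust control invariant* (RCI) set can be replaced, within the same factors, by polytopes of fixed complexity that depend on the scheduling history. These bounds are independent of the stability margin and of the number of scheduling parameters. The polytopes can be generated from one noisy trajectory, under a rank condition and an explicit disturbance margin. We also prove that, in the worst case, parallelotopes lose a factor $2^{(n-1)/2}$ and polytopes with polynomially many facets lose $2^{\Omega(n/\log n)}$.

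## I. Introduction

An RCI set is a region in which a controller can hold the state indefinitely, within the constraints and against all bounded disturbances [1]. Its usefulness in on-line computations depends on having a short description. Methods for LPV systems therefore fix the complexity of the set in advance. Mejari, Gupta and Piga [2] compute, from data, a linear image of a user-chosen polytope, and [3] optimizes the offsets of fixed facets. Parameter-dependent sets were proposed in [4] to reduce the resulting conservatism, and their data-driven construction is left as future work in [2].

The cost of fixing the complexity is not quantified in these works. For a constant polytope it is infinite, since stable systems of fixed dimension may require arbitrarily many facets [5]. Dependence on a finite window of scheduling values makes quadratic stability tests exact [6], but it does not remove this obstruction. The remaining option is to let the set evolve with the scheduling history, as in the invariant multi-sets of [7]. At each step, the propagated set must then be enclosed in a new set of the prescribed complexity. The accumulation of the enclosure errors is the *wrapping effect* [8], [9].

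Several remedies for this effect are known. For time-invariant systems, it can be avoided by reordering the computation [10] or controlled by a time-varying change of coordinates [11]. For time-varying systems, the standard parallelotope method is Lohner's QR method, which can still overestimate exponentially in the horizon [9], [12]. Kühn's zonotopes of fixed order [12] have an overestimation bound that grows subexponentially. Merging disturbances along a binary tree, as in [13], can be combined with zonotope sparsification [14], but the number of generators then grows with the horizon. To the best of our knowledge, no method bounds both the complexity and the overestimation uniformly over time and over all system matrices.

In this paper we show that both can be bounded. Parallelotopes, the simplest sets allowed in [2], achieve the factor $9^{n-1}$ for zonotopic disturbances (Theorem 3). Zonotopes of fixed order achieve $1+\delta$ when the disturbance sets are full-dimensional (Theorem 5). We use these results to construct history-dependent RCI sets of fixed complexity, from a model (Theorem 6) and from data (Theorem 7). Finally, we prove that the exponential dependence on $n$ is unavoidable for parallelotopes (Theorem 8). The constructions apply to every linear gain-scheduled state feedback. We do not address the design of the gain.

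The main tool is a $2\times2$ transformation that updates an outer and an inner approximation with the same generators. It is applied in a sweep modeled on the Givens update of a triangular factor. Bounds that depend on the width of a sequential structure but not on its length also occur in metric embeddings [15].

## II. Notations and Preliminaries

Sums of sets are Minkowski sums. For $G=(g_1,\dots,g_N)\in\mathbb R^{n\times N}$, the *zonotope* with generators $g_i$ is $[G]\triangleq G[-1,1]^N=\sum_i[g_i]$. It is a *parallelotope* if $N=n$. A *body* is a compact, convex, $0$-symmetric set with nonempty interior. The Euclidean unit ball is $\mathcal B$, and $c,c'$ denote absolute constants.

We use two standard properties of compact convex sets. First, $\mathcal Y+\mathcal E\subseteq\mathcal Z+\mathcal E$ implies $\mathcal Y\subseteq\mathcal Z$. Second, those contained in a fixed ball form a totally bounded space in the Hausdorff metric.

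**Lemma 1 (Known facts).**

(a) (Auerbach's lemma.) Every body $\mathcal S\subset\mathbb R^n$ contains vectors $g_1,\dots,g_n$ with $\mathcal S\subseteq\sum_i[g_i]$.

(b) The range of a rank-$r$ projection of norm one on $(\mathbb R^n,\|\cdot\|_\infty)$ is isometric to $(\mathbb R^r,\|\cdot\|_\infty)$ [16].

(c) Let $v_1,\dots,v_N$ lie in the unit ball of a Euclidean space $E$, and let $q=\lceil c'\ln(2N)\rceil<\dim E$. Then some subspace $E'\subset E$ of codimension $q$ satisfies $E'\cap\mathsf{conv}\{\pm v_i\}\subseteq\frac14\mathcal B$.

Part (c) is the $M^*$ bound [17, Thm. 9.4.2], applied to a set of Gaussian width at most $\sqrt{2\ln(2N)}$.

## III. Problem Formulation

### A. LPV system, constraints and data

Consider the system
$$x_{k+1}=M_o\begin{bmatrix}p_k\otimes x_k\\u_k\end{bmatrix}+w_k,\qquad M_o=\begin{bmatrix}A_o^1&\cdots&A_o^s&B_o\end{bmatrix},\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The measured scheduling parameter $p_k$ varies arbitrarily in a polytope $\mathcal P\subset\mathbb R^s$. The state and input constraint sets $\mathcal X$ and $\mathcal U$ are compact. The disturbance lies in a zonotope $\mathcal W$ with nonempty interior, such as a box.

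A recorded trajectory gives the matrix $X^+$ with columns $x_2,\dots,x_{T+1}$, and the matrix $X_u^p$ whose $k$-th column stacks $p_k\otimes x_k$ and $u_k$. As in [2], the *admissible models* are
$$\mathcal M_T\triangleq\{M:\text{ every column of }X^+-MX_u^p\text{ lies in }\mathcal W\}.$$
We fix a controller $u=\mathcal K(p)x$, with any dependence on $p$. The closed-loop matrix of a model $M$ is
$$F_M(p)\triangleq M\begin{bmatrix}p\otimes I_n\\\mathcal K(p)\end{bmatrix}.$$

### B. Invariant families

A family $\mathfrak F$ of $0$-symmetric polytopes is *invariant* for $(F,\mathcal W)$ if, for every $\mathcal Q\in\mathfrak F$ and $p\in\mathcal P$, there is $\mathcal Q^+\in\mathfrak F$ with
$$F(p)\mathcal Q+\mathcal W\subseteq\mathcal Q^+.\tag{2}$$
A constant invariant polytope is a family with one member. Sets selected from the past scheduling values so that (2) always holds also form such a family. For a body $\mathcal S$ satisfying
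$$F(p)\mathcal S+\mathcal W\subseteq\mathcal S\qquad\forall p\in\mathcal P,\tag{3}$$
we say that $\mathfrak F$ has *loss* $\gamma$ if one member contains $\mathcal S$ and all members lie in $\gamma\mathcal S$. Such a family covers every initial state in $\mathcal S$ and certifies the constraints satisfied by $\mathcal S$, relaxed by $\gamma$.

Dependence on the whole history matters. Let $F$ be $\mu<1$ times a planar rotation through an irrational multiple of $\pi$. For constant $p$, a set determined by a finite window of scheduling values is constant. Its number of vertices must diverge as $\mu\to1$, since otherwise a normalized limit would be a nonzero polygon invariant under the rotation.

**Problem 1.** Construct invariant families for which the loss and the complexity of the members are bounded in terms of $n$ alone. Determine how small the loss can be, and generate the members from the data when $M_o$ is unknown.

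## IV. Enclosures with Horizon-Independent Overestimation

We first consider arbitrary matrices $F_k\in\mathbb R^{n\times n}$ and zonotopes $\mathcal D_k$. The exact reachable sets are given by $\mathcal R_{k+1}=F_k\mathcal R_k+\mathcal D_k$. We seek sets $\mathcal Q_k$, computed without knowledge of the future, such that
$$\mathcal R_0\subseteq\mathcal Q_0,\qquad F_k\mathcal Q_k+\mathcal D_k\subseteq\mathcal Q_{k+1}.\tag{4}$$

### A. Parallelotopes

For vectors $g,d$ and $t\in[0,1]$, define
$$g'=(1-t)g+(2-t)d,\qquad e=(1-t)d-tg,\qquad d'=(3-2t)e.\tag{5}$$
The inverse relations are $g=(1-t)g'-(2-t)e$ and $d=tg'+(1-t)e$. Adding the absolute values of their coefficients gives
$$[g]+[d]\subseteq[g']+[d'].\tag{6}$$
The same operation on (5) gives
$$3[g']+[d']\subseteq(3-2t^2)[g]+(9-8t+2t^2)[d]\subseteq3[g]+9[d].\tag{7}$$
The stored generator has the same weight on both sides of (7). The whole error is charged to the incoming vector $d$, and this prevents errors from compounding. The parameter $t$ remains free, and we use it to eliminate $d$.

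**Algorithm 1: absorption of $d$ into $G=(g_1,\dots,g_n)$.**

1. Find $(a_0,\dots,a_n)\ne0$ with $a_0d=\sum_{i=1}^na_ig_i$. Change the signs of the vectors so that all $a_i\ge0$.
2. For $i=1,\dots,n-1$, if $a_i>0$: set $t=a_i/(a_0+a_i)$, replace $(g_i,d)$ by $(g_i',d')$ from (5), and replace $a_0$ by $(a_0+a_i)/(3-2t)$.
3. Replace $g_n$ by $g_n+d$, and return the resulting matrix $G'$.

Let $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_n)$, where $\omega_i=3\cdot9^{n-1-i}$ for $i<n$ and $\omega_n=1$. Then $\omega_i\ge1$ and $\sum_i\omega_i\le9^{n-1}$.

**Lemma 2 (Two-sided reduction).** For every $G\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$,
$$[G]+[d]\subseteq[G'],\qquad[G'\Omega]\subseteq[G\Omega]+9^{n-1}[d].\tag{8}$$

*Proof.* The choice of $t$ gives $a_0d-a_ig_i=(a_0+a_i)e$. Hence, after index $i$, the current variables satisfy $a_0d=\sum_{l>i}a_lg_l$, with nonnegative coefficients that are not all zero. After index $n-1$, the vectors $d$ and $g_n$ therefore lie on a common ray. Thus $[g_n]+[d]=[g_n+d]$ in Step 3.

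The first inclusion in (8) now follows from (6). Multiplying (7) by $9^{n-1-i}$ gives
$$\omega_i[g_i']+9^{n-1-i}[d']\subseteq\omega_i[g_i]+9^{n-i}[d],$$
which also holds when index $i$ is skipped. Chaining these inclusions for $i=1,\dots,n-1$ and using $\omega_n=1$ proves the second inclusion. ∎

**Theorem 3 (Bounded wrapping).** Let $\mathcal R_0=[G_0]$ be a parallelotope. Obtain $G_{k+1}$ by absorbing the generators of $\mathcal D_k$ into $F_kG_k$, one at a time, with Algorithm 1. Then the sets $\mathcal Q_k=[G_k]$ satisfy (4), and
$$\mathcal R_k\subseteq\mathcal Q_k\subseteq9^{n-1}\mathcal R_k\qquad\forall k\ge0.$$

*Proof.* Lemma 2 gives (4) and
$$[G_{k+1}\Omega]\subseteq F_k[G_k\Omega]+9^{n-1}\mathcal D_k.\tag{9}$$
Since $[G_0\Omega]\subseteq9^{n-1}\mathcal R_0$, induction gives $[G_k]\subseteq[G_k\Omega]\subseteq9^{n-1}\mathcal R_k$. ∎

The matrices $F_k$ need not be stable, invertible or uniformly bounded. The recursion stores one $n\times n$ matrix and uses $O(n^3)$ exact arithmetic operations per disturbance generator.

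### B. Zonotopes of fixed order

We now reduce the factor to $1+\delta$. A *scheme of order $N$* reads vectors $d_1,d_2,\dots$ one at a time and outputs zonotopes $\mathcal Z_j$ with at most $N$ generators, such that $\mathcal Z_0=\{0\}$ and $\mathcal Z_{j-1}+[d_j]\subseteq\mathcal Z_j$.

**Lemma 4.** For every $\delta\in(0,1]$ there is a scheme in $\mathbb R^n$, of order at most $(2^n/\delta)^{cn}$, with $\mathcal Z_j\subseteq(1+\delta)\sum_{i\le j}[d_i]$ for all inputs and all $j$.

The proof is given in the Appendix. It treats most of the input almost exactly and passes a small remainder to Algorithm 1.

**Theorem 5 (Arbitrarily small wrapping).** Let $\delta\in(0,1]$, let $\mathcal R_0$ be a zonotope, and let each $\mathcal D_k$ have nonempty interior. One can causally construct zonotopes $\mathcal Q_k$ with at most $(5\cdot2^n/\delta)^{cn}$ generators that satisfy (4) and
$$\mathcal R_k\subseteq\mathcal Q_k\subseteq(1+\delta)\mathcal R_k\qquad\forall k\ge0.$$

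*Proof.* Let $\eta=\delta/5$. At time $k$, choose an invertible $\tilde F_k$ with $(F_k-\tilde F_k)\mathcal Q_k\subseteq\eta\mathcal D_k$. Put $\Phi_0=I$ and $\Phi_{k+1}=\tilde F_k\Phi_k$. Run the scheme of Lemma 4 with accuracy $\eta$ on the generators of $\mathcal R_0$, followed by those of $(1+\eta)\Phi_{k+1}^{-1}\mathcal D_k$ for $k=0,1,\dots$. Let $\mathcal Q_k$ be the image under $\Phi_k$ of the output available at time $k$. Then
$$F_k\mathcal Q_k+\mathcal D_k\subseteq\tilde F_k\mathcal Q_k+(1+\eta)\mathcal D_k\subseteq\mathcal Q_{k+1}.$$
Let $\tilde{\mathcal R}_k$ be the exact sets for $(\tilde F_k,(1+\eta)\mathcal D_k)$, so that $\tilde{\mathcal R}_k\subseteq\mathcal Q_k\subseteq(1+\eta)\tilde{\mathcal R}_k$. The choice of $\tilde F_k$ gives $\tilde{\mathcal R}_{k+1}\subseteq F_k\tilde{\mathcal R}_k+(1+2\eta)\mathcal D_k$. Hence $\tilde{\mathcal R}_k\subseteq(1+2\eta)\mathcal R_k$, and $(1+\eta)(1+2\eta)\le1+\delta$. ∎

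## V. Parameter-Dependent RCI Sets of Fixed Complexity

### A. Known closed loop

**Theorem 6 (Invariant families of fixed complexity).** Let $\mathcal W$ be a zonotope with nonempty interior, and let the body $\mathcal S$ satisfy (3). There are invariant families of each of the following types.

(i) The members are parallelotopes, and the loss is $\gamma=9^{n-1}$.

(ii) For any $\delta\in(0,1]$, the members are linear images of one polytope that depends only on $n$ and $\delta$, and the loss is $\gamma=1+\delta$.

(iii) Each member is the sum of a parallelotope and a set $\mathsf{conv}\{\pm y_1,\dots,\pm y_n\}$, *every* member contains $\mathcal S$, and the loss is $\gamma=4\cdot9^{n-1}$.

*Proof.* In each case we construct sets satisfying (2) along an arbitrary scheduling sequence, with $F_k=F(p_k)$ and $\mathcal D_k=\mathcal W$. The family consists of the sets obtained from all finite sequences.

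(i) Choose $G_0$ by Lemma 1(a) and run the recursion of Theorem 3. Then $\mathcal S\subseteq[G_0]$ and $[G_0\Omega]\subseteq(\sum_i\omega_i)\mathcal S\subseteq\gamma\mathcal S$. By (3) and (9), $[G_k]\subseteq[G_k\Omega]\subseteq\gamma\mathcal S$ for all $k$.

(ii) A net in the norm of $\mathcal S$ gives a symmetric polytope $\mathcal V$ with $\mathcal S\subseteq\mathcal V\subseteq(1+\delta)\mathcal S$, whose number of vertices is bounded in terms of $n$ and $\delta$. Let $\mathcal Z_k$ be the zonotopes of Theorem 5 for $\mathcal R_0=\{0\}$, and put $\mathcal Q_k=F_{k-1}\cdots F_0\mathcal V+\mathcal Z_k$. These sets satisfy (2), and
$$\mathcal Q_k\subseteq(1+\delta)(F_{k-1}\cdots F_0\mathcal S+\mathcal R_k)\subseteq(1+\delta)\mathcal S.$$
Each is a linear image of the product of a fixed cross-polytope and a fixed cube.

(iii) Measure norms and distances in the norm with unit ball $\mathcal S$, and put $\rho_i=3\cdot9^{n-i}$. Given vectors $x_i$ with $\|x_i\|\le\rho_i$, we construct $y_1,\dots,y_n$ successively so that
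$$\|y_i\|\le\rho_i,\qquad\mathrm{dist}(y_i,E_{i-1})\ge\rho_i/2,\qquad x_i\in\mathsf{conv}\{\pm y_l:l\le i\},$$
where $E_i=\mathrm{span}(y_1,\dots,y_i)$. The first two properties imply that any $x=\sum_{l\le i}a_ly_l$ satisfies $|a_i|\le2\|x\|/\rho_i$ and $\|x-a_iy_i\|\le3\|x\|$. Iterating gives
$$\sum_{l\le i}|a_l|\le\frac{2\|x\|}{\rho_i}\sum_{j\ge0}\Big(\frac39\Big)^j=\frac{3\|x\|}{\rho_i}.\tag{10}$$

If $\mathrm{dist}(x_i,E_{i-1})\ge\rho_i/2$, take $y_i=x_i$. Otherwise, use a nearest point $z\in E_{i-1}$ to write $x_i=z+ty_i$, with $0\le t<1/2$ and $\|y_i\|=\mathrm{dist}(y_i,E_{i-1})=\rho_i$. Since $\|z\|\le3\rho_i/2$, inequality (10) at index $i-1$ bounds the sum of the absolute coefficients of $z$ by $1/2$. The third property follows.

By (10), $\mathcal C=\mathsf{conv}\{\pm y_i\}$ satisfies $\mathcal S\subseteq\mathcal C\subseteq3\cdot9^{n-1}\mathcal S$. Start from $x_i=0$, and then repeat the construction with $x_i=F_ky_i$. This is allowed because $F_k\mathcal S\subseteq\mathcal S$, and it gives sets with $F_k\mathcal C_k\subseteq\mathcal C_{k+1}$. Add to them the parallelotopes of Theorem 3 for $G_0=0$, which lie in $9^{n-1}\mathcal S$. ∎

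In (i) and (ii), the members after the first may be smaller than $\mathcal S$. If $\mathcal W$ is an arbitrary body, Lemma 1(a) gives a parallelotope between $\mathcal W$ and $n\mathcal W$. Parts (i) and (iii) then hold with an additional factor $n$.

### B. Data-based construction

Assume $\mathrm{rank}(X_u^p)=ns+m$. Following the data-based representation of [18], define
$$\hat F(p)\triangleq X^+(X_u^p)^\dagger\begin{bmatrix}p\otimes I_n\\\mathcal K(p)\end{bmatrix},\qquad\kappa\triangleq\max_{p\in\mathcal P,\,x\in\mathcal X,\,u\in\mathcal U}\left\|(X_u^p)^\dagger\begin{bmatrix}p\otimes x\\u\end{bmatrix}\right\|_1.$$
We have $X^+(X_u^p)^\dagger-M=(X^+-MX_u^p)(X_u^p)^\dagger$. Therefore, whenever $x\in\mathcal X$ and $\mathcal K(p)x\in\mathcal U$,
$$\big(\hat F(p)-F_M(p)\big)x\in\kappa\mathcal W\qquad\forall M\in\mathcal M_T.\tag{11}$$

**Theorem 7 (Data-based invariant families).** Assume the rank condition, and let $\gamma$ be as in one of the cases of Theorem 6. Suppose that a body $\mathcal S\subseteq\mathcal X$ and a number $\theta>\kappa+\gamma(1+\kappa)$ satisfy
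$$\mathcal K(p)\mathcal S\subseteq\mathcal U,\qquad F_{M_o}(p)\mathcal S+\theta\mathcal W\subseteq\mathcal S\qquad\forall p\in\mathcal P.$$
Then there is a finite family of the corresponding type that is invariant for $(F_M,\mathcal W)$ for all $M\in\mathcal M_T$, with successors independent of $M$. All members lie in $\mathcal S$, so they satisfy the state and input constraints. One member contains $\mathcal S/\gamma$, and in case (iii) all do.

*Proof.* Write $(\theta-\kappa)/\gamma=1+\kappa+\epsilon$ with $\epsilon>0$. By (11), $\hat F(p)\mathcal S+(\theta-\kappa)\mathcal W\subseteq\mathcal S$. Apply Theorem 6 to $\hat F$, the disturbance set $(1+\kappa+\epsilon)\mathcal W$ and the body $\mathcal S/\gamma$. This gives a family $\mathfrak F$ of subsets of $\mathcal S$.

By total boundedness, there is a finite subfamily $\mathfrak F_0$, containing the initial member, such that each member of $\mathfrak F$ lies in $\mathcal Q'+\epsilon\mathcal W$ for some $\mathcal Q'\in\mathfrak F_0$. Given $\mathcal Q\in\mathfrak F_0$ and $p$, choose such a $\mathcal Q'$ for the successor of $\mathcal Q$. Cancelling $\epsilon\mathcal W$ and using (11), we obtain
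$$F_M(p)\mathcal Q+\mathcal W\subseteq\hat F(p)\mathcal Q+(1+\kappa)\mathcal W\subseteq\mathcal Q'\qquad\forall M\in\mathcal M_T.\qquad∎$$

In case (ii), the required margin $\theta$ tends to $1$ as $\delta,\kappa\to0$. The number of members depends on the system, but they need not be stored. In case (i), for instance, one can run Theorem 3 on-line with $\hat F(p_k)$ and $(1+\kappa)\mathcal W$. This update uses neither $M_o$ nor $\mathcal S$, and its sets remain in $\mathcal S$ whenever $\mathcal Q_0\subseteq\mathcal S/\gamma$.

## VI. Lower Bounds on the Loss

For $\mu\in(0,1)$, let $\Sigma_\mu$ be the system $x^+=px+w$, where $p$ is an $n\times n$ matrix. Its scheduling set is a polytope lying between the spectral-norm balls of radii $\mu$ and $(1+\mu)/2$. Its disturbance set is a cube inside $\frac{1-\mu}2\mathcal B$. This system has the form (1) with $s=n^2$ and $B_o=0$, and $\mathcal S=\mathcal B$ satisfies (3).

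**Theorem 8 (Necessity of an exponential loss).**

(a) For every $\gamma<2^{(n-1)/2}$ there is $\mu<1$ such that $\Sigma_\mu$ has no invariant family of parallelotopes with loss $\gamma$.

(b) Consider an invariant family for $\Sigma_{1/2}$ whose members have the form $\{x:\|Cx\|_\infty\le1\}$, where $C$ has at most $n_c$ rows and may differ between members. Its loss is at least $2^{\lfloor(n-1)/q\rfloor}$, where $q=\lceil c'\ln(2n_c)\rceil$.

*Proof of (a).* We proceed in three steps.

*Step 1: projection along a diagonal.* Let $\Pi$ be a full-dimensional parallelotope in an $r$-dimensional Euclidean space. Let $v$ be a vertex of $\Pi$, and let $\pi$ be the orthogonal projection onto $v^\perp$. We claim that every parallelotope $\Pi'\subset v^\perp$ containing $\pi\Pi$ satisfies
$$2\|v\|_2\,\mathrm{vol}_{r-1}(\Pi')\ge2^{r-1}\,\mathrm{vol}_r(\Pi).\tag{12}$$

Use coordinates in which $\Pi=[-1,1]^r$ and $v=\mathbf 1$. The prism $\Pi'+[v]$ equals $\{x:|f_i^\top x|\le1,\ i\le r\}$, where $f_r^\top\mathbf 1=1$, while $f_i^\top\mathbf 1=0$ and $\|f_i\|_1\le1$ for $i<r$. Its volume is $\mathrm{vol}_r(\Pi)/|\det(f_1,\dots,f_r)|$.

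The vectors $f_i$ with $i<r$ span $\mathbf 1^\perp$, so replacing $f_r$ by the unit vector $e_r$ leaves the determinant unchanged. Each of them is a convex combination of vectors $(e_a-e_b)/2$. Multilinearity and the total unimodularity of incidence matrices give $|\det|\le2^{1-r}$, which proves (12).

*Step 2: choice of constants.* Fix $\gamma'$ and $\epsilon>0$ with $\gamma<\gamma'<(2/(1+\epsilon))^{(n-1)/2}$. There is $\eta>0$ with the following property. If $\mathcal Q\subset\mathbb R^n$ is a full-dimensional parallelotope and a projection $\pi$ onto a subspace $E$ satisfies $\pi\mathcal Q\subseteq(1+\eta)\mathcal Q$, then
$$\Pi\subseteq\mathcal Q\cap E\subseteq(1+\epsilon)\Pi\quad\text{for some parallelotope }\Pi\text{ of }E.\tag{13}$$
Indeed, we may take $\mathcal Q$ to be the cube. Counterexamples with $\eta\to0$ would have a subsequence converging to a projection of norm one, contradicting Lemma 1(b).

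By total boundedness there is also an integer $J$ with the following property. In any subspace $E$, an increasing sequence of $J$ bodies between $\mathcal B\cap E$ and $\gamma'\mathcal B\cap E$ has two consecutive terms that differ by a factor at most $1+\eta$. Choose $\mu$ with $\gamma\mu^{-nJ}\le\gamma'$.

*Step 3: the scheduling sequence.* Suppose that a family with loss $\gamma$ exists. Start from a member containing $\mathcal B$, and apply values $p_k=\mu\pi_k$, where the $\pi_k$ are orthogonal projections. Let $\mathcal Q_k$ be $\mu^{-k}$ times the $k$-th member. These parallelotopes are full-dimensional, $\pi_k\mathcal Q_k\subseteq\mathcal Q_{k+1}$, and $\mathcal Q_k\subseteq\gamma'\mathcal B$ for $k\le nJ$.

Put $E_n=\mathbb R^n$ and $\Pi_n=\mathcal Q_0$. Suppose that the current set contains $\mathcal B\cap E_r$ and a parallelotope $\Pi_r$ spanning the $r$-dimensional subspace $E_r$, with $r\ge2$. Choose a vertex $v$ of $\Pi_r$, and apply $J$ times the projection $\pi$ onto $E_{r-1}=E_r\cap v^\perp$. The resulting sections $\mathcal Q_k\cap E_{r-1}$ increase, and they contain $\pi\Pi_r$ and $\mathcal B\cap E_{r-1}$. For one of these indices $k$,
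$$\pi\mathcal Q_k\subseteq\mathcal Q_{k+1}\cap E_{r-1}\subseteq(1+\eta)\mathcal Q_k.$$
Thus (13) gives a parallelotope $\Pi_{r-1}$, contained in the last section, with $\pi\Pi_r\subseteq(1+\epsilon)\Pi_{r-1}$. By (12),
$$2\gamma'\,\mathrm{vol}_{r-1}(\Pi_{r-1})\ge\Big(\frac2{1+\epsilon}\Big)^{r-1}\mathrm{vol}_r(\Pi_r).$$

We have $\mathrm{vol}_1(\Pi_1)\le2\gamma'$. Since $\Pi_n\supseteq\mathcal B$, Hadamard's inequality gives $\mathrm{vol}_n(\Pi_n)\ge2^n$. Multiplying over $r=2,\dots,n$ yields $\gamma'\ge(2/(1+\epsilon))^{(n-1)/2}$, a contradiction. ∎

*Proof of (b).* Suppose that a member $\mathcal Q$ contains $\rho\mathcal B\cap E$, where $\dim E>q$. The polar of $\mathcal Q\cap E$ in $E$ is the symmetric convex hull of at most $n_c$ vectors of norm at most $1/\rho$. By Lemma 1(c), its section by some $E'\subset E$ of codimension $q$ has radius at most $1/(4\rho)$.

By polarity, the orthogonal projection $\pi$ onto $E'$ satisfies $\pi(\mathcal Q\cap E)\supseteq4\rho\mathcal B\cap E'$. The successor of $\mathcal Q$ under $p=\pi/2$ therefore contains $2\rho\mathcal B\cap E'$. Starting from $\rho=1$ and $E=\mathbb R^n$, we can repeat this step $\lfloor(n-1)/q\rfloor$ times. ∎

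The optimal worst-case loss of parallelotopes is thus $2^{\Theta(n)}$. Allowing polynomially many facets can reduce the exponent by at most a factor of order $\log n$.

## VII. Numerical Example

We illustrate Algorithm 1 on a system for which all iterates have a closed form:
$$x_{k+1}=\begin{bmatrix}\alpha_k&0\\0&1/2\end{bmatrix}x_k+\begin{bmatrix}0\\1\end{bmatrix}w_k,\qquad\alpha_k\in[\tfrac12,1],\quad|w_k|\le1.$$
The initial generators are $(1,1)$ and $(-1,1)$. Dividing the first coordinate by $\alpha_0\cdots\alpha_{k-1}$ reduces every scheduling sequence to $\alpha_k=1$. The exact half-width in that coordinate is then $2$ at all times.

Algorithm 1 selects $t=1/2$ at every step, and induction gives
$$g_1=(2^{-k},\ 2-4^{-k}),\qquad g_2=(3-2^{1-k})\,(-1,\ 2^{-k}).$$
The resulting half-width is $3-2^{-k}$. The classical parallelepiped method only rescales the propagated generators, and it gives $(\pm2^k,1)$. Table I compares the two.

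| $k$ | 1 | 2 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Algorithm 1 | 1.25 | 1.375 | 1.484 | 1.4995 | 1.5 |
| Rescaling only | 2 | 4 | 32 | 1024 | $\infty$ |

*Table I: Ratio of the enclosure width to the exact width in the first coordinate.*

Every sequence of centered ellipsoids satisfying (4) also has unbounded overestimation here. Let $a_k$ be the horizontal half-width and $b_k$ the half-length of the central vertical chord. Then (4) forces $a_k^2/a_{k+1}^2+1/b_{k+1}^2\le1$. Hence $a_k$ and $b_k$ cannot both remain bounded, although the exact sets do.

## VIII. Conclusion

We showed that the wrapping effect of linear time-varying systems with zonotopic disturbances can be bounded uniformly in time by sets of fixed complexity. For LPV systems under a given linear gain-scheduled controller, this yields history-dependent RCI sets whose complexity and loss do not depend on the stability margin. They can be generated from data under an explicit disturbance margin. For parallelotopes, the optimal loss is exponential in the state dimension, with a base between $\sqrt2$ and $9$. The exact base, the smallest order needed for the factor $1+\delta$, and the joint design of the gain and the sets remain open.

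## IX. Appendix: Proof of Lemma 4

Fix $1\le r\le n$. Let $\pi_i$ be the projection onto the $i$-th axis, and let $\pi$ be the projection onto the last $r$ coordinates. For a zonotope $\mathcal Y$, define
$$\widehat{\mathcal Y}\triangleq\pi_1\mathcal Y+\dots+\pi_{n-r}\mathcal Y+\pi\mathcal Y.$$
This operation is monotone, additive, positively homogeneous and idempotent, and $\mathcal Y\subseteq\widehat{\mathcal Y}$.

Let $\mathcal Y$ denote the sum of the segments read so far. An *$(n,r,\delta)$-scheme* is a scheme whose output always lies in $\mathcal Y+\delta\widehat{\mathcal Y}$. We construct these by induction on $r$. The lemma is the case $r=n$.

### A. The case $r=1$

Here $\widehat{\mathcal Y}$ is the bounding box of $\mathcal Y$. Put $\eta=\delta/(2n+2)$. We keep a list of nonzero vectors and an axis-parallel box $\mathcal E$. The output is the zonotope of the list plus $\mathcal E$.

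Whenever a vector $v$ is changed to $v'$, we add the bounding box of $[v-v']$ to $\mathcal E$. This preserves the inclusion required of a scheme. It also keeps the zonotope of the list inside $\mathcal Y+\mathcal E$, so the output lies in $\mathcal Y+2\mathcal E$.

When $d$ arrives, round each nonzero entry toward zero to a signed integer power of $1+\eta$, and add the result to the list. Then apply the following operations as long as possible.

- *Merge.* Replace two parallel vectors by their sum, after aligning their signs.
- *Exchange.* Suppose that $a$ and $b$ have the same support and that $|a_ib_j|\le\eta^2|a_jb_i|$ for some $i,j$ in it. Choose $\alpha,\beta\in(0,1]$ with $\max(\alpha,\beta)=1$ and $\alpha|a_i|=\eta\beta|b_i|$. Then $\beta|b_j|\le\eta\alpha|a_j|$. Split $a$ into $\alpha a$ and $(1-\alpha)a$, and $b$ into $\beta b$ and $(1-\beta)b$, discarding zero vectors. Set entry $i$ of $\alpha a$ and entry $j$ of $\beta b$ to zero.

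Each operation reduces the number of vectors with a given support, and otherwise creates only vectors with smaller supports. The process therefore terminates.

To bound $\mathcal E$, let $\Psi_i=\sum_a|\mathrm{supp}(a)|\,|a_i|$, summed over the list. An arrival increases $\Psi_i$ by at most $n|d_i|$, and it increases the $i$-th half-width of $\mathcal E$ by at most $\eta|d_i|$. Neither operation increases any $\Psi_l$. An exchange lowers $\Psi_i$ by at least $\beta|b_i|$ and $\Psi_j$ by at least $\alpha|a_j|$, while the corresponding half-widths grow by at most $\eta$ times these amounts. Hence $\mathcal E\subseteq(n+1)\eta\widehat{\mathcal Y}$, and the output lies in $\mathcal Y+\delta\widehat{\mathcal Y}$.

After termination, consider the vectors with a given support. For fixed $i,j$ in it, their ratios $|a_j/a_i|$ are powers of $1+\eta$ that lie within a factor $\eta^{-2}$ of one another. There are at most $4\eta^{-2}$ such values. Counting signs and supports, the order is at most $2^n(8\eta^{-2})^{n-1}+n$.

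### B. The induction step

Let $r\ge2$ and $\eta=\delta/9$. Let $L$ be the least positive integer with $2^{1-L}9^{n-1}\le\eta$. Denote by $\ell(d)$ the entry of $d$ in position $n-r+1$, and put $H=\ker\ell$.

We run one $(n-1,r-1,\eta)$-scheme in $H$, whose hat operation is the restriction of ours. We also run one copy of Algorithm 1, started from $G=0$. Inputs lying in $H$ go directly to the scheme in $H$.

*Epochs.* Orient the other inputs so that their *mass* $\ell(d)$ is positive. The first of them forms epoch $0$, with mass $m_0$. Cut the later ones into positive multiples so that epoch $b$ has total mass exactly $2^bm_0$, and process the pieces in order.

Let $\mathcal Y_b$ be the sum of the segments read so far in epoch $b$. When that epoch is complete, let $s_b$ be the image under $\pi$ of the sum of its vectors, divided by $2^bm_0$. Then
$$\ell(s_b)=1,\qquad2^bm_0[s_b]\subseteq\widehat{\mathcal Y}_b.\tag{14}$$

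Put $\mathcal Z^{(0)}=\mathcal Y_0$. For $b\ge1$, feed epoch $b$ to a new $(n,r-1,\eta)$-scheme, using the basis in which $e_{n-r+1}$ is replaced by $s_{b-1}$. In this basis, $\pi d$ is split into $\ell(d)s_{b-1}$ and $\pi d-\ell(d)s_{b-1}$. The corresponding hat of $\mathcal Y_b$ thus lies in $\widehat{\mathcal Y}_b+2^{b+1}m_0[s_{b-1}]$. By (14), the output satisfies
$$\mathcal Z^{(b)}\subseteq\mathcal Y_b+\eta\big(\widehat{\mathcal Y}_b+4\widehat{\mathcal Y}_{b-1}\big).\tag{15}$$
In particular, its generators $g$ satisfy $\sum_g|\ell(g)|\le(1+3\eta)2^bm_0\le2^{b+1}m_0$.

*Retirement.* When epoch $b+L$ is complete, split each generator of $\mathcal Z^{(b)}$ as $g=\ell(g)s_{b+L}+g'$, with $g'\in H$. Feed $g'$ to the scheme in $H$, feed $\ell(g)s_{b+L}$ to Algorithm 1, and discard $\mathcal Z^{(b)}$.

The overall output is the sum of the sets $\mathcal Z^{(b)}$ not yet retired, the output of the scheme in $H$, and the parallelotope. Every operation preserves the inclusion required of a scheme.

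*Accuracy.* Let $\mathcal E$ and $\mathcal H$ be the sums of the segments fed to Algorithm 1 and to the scheme in $H$, respectively. By (14),
$$\mathcal E\subseteq\sum_{b\text{ retired}}2^{b+1}m_0[s_{b+L}]\subseteq2^{1-L}\widehat{\mathcal Y}.$$
By Theorem 3, both $\mathcal E$ and the parallelotope lie in $\eta\widehat{\mathcal Y}$. Since $[g']\subseteq[g]+[\ell(g)s_{b+L}]$, summing (15) gives
$$\mathcal H+\sum_{b\text{ not retired}}\mathcal Z^{(b)}\subseteq\mathcal Y+5\eta\widehat{\mathcal Y}+\mathcal E\subseteq\mathcal Y+6\eta\widehat{\mathcal Y}.$$
In particular $\widehat{\mathcal H}\subseteq2\widehat{\mathcal Y}$, so the output of the scheme in $H$ lies in $\mathcal H+2\eta\widehat{\mathcal Y}$. The overall output therefore lies in $\mathcal Y+9\eta\widehat{\mathcal Y}=\mathcal Y+\delta\widehat{\mathcal Y}$.

*Order.* At most $L+1$ epochs are stored at any time, so the orders satisfy
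$$N(n,r,\delta)\le(L+1)\,N(n,r-1,\delta/9)+N(n-1,r-1,\delta/9)+n.$$
The recursion has depth less than $n$. Throughout it, the accuracy parameter is at least $\delta/9^n$ and $L=O(n+\log(1/\delta))$. Together with the bound for $r=1$, this gives $N(n,n,\delta)\le(2^n/\delta)^{cn}$. ∎
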